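# A square-root law for the stepsize of the modified forward reflected backward splitting algorithm in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified forward reflected backward algorithm minimizes a sum $f+g$ of convex functions, where $\nabla g$ is $L$-Lipschitz. It has a stepsize $t$ and a reflection weight $\lambda$, which we keep constant. We ask how far $t$ may exceed $\lambda$ when the duality mapping is $c$-strongly monotone. The function values converge at the rate $o(1/n)$ if $t-\lambda\le\sqrt{2c\lambda/L}$. If $g$ factors through a Hilbert space with the same constant $L$, this rate holds for
$$t-\lambda<e^{2G/\pi}\sqrt{c\lambda/L},$$
where $G$ is Catalan's constant. The number $e^{2G/\pi}=1.7916\ldots$ is optimal: for each $c\in(0,1)$ there is a space in which every larger number permits periodic, nonminimizing iterates for all large $\lambda$. For the same class of $g$ and $\lambda L/c<(\sqrt5-1)/2$, the exact worst-case threshold for convergence is $t=2\lambda+2c/L$.

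**Keywords:** forward-backward splitting; sharp stepsize; convergence rate; Banach spaces; Wiener–Hopf factorization

**Mathematics Subject Classification:** 65K05, 90C25, 47A68

## 1. Introduction

Throughout, $X$ is a real reflexive, strictly convex and smooth Banach space with duality mapping $J$. We study the problem
$$\min_{x\in X}\Phi(x):=f(x)+g(x)\tag{1.1}$$
under the following standing assumptions.

- The function $f$ is proper, convex and lower semicontinuous.
- The function $g:X\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.
- The solution set $\mathrm{Sol}(P)$ is nonempty. We write $\Phi^*$ for the minimum.
- For some $c>0$,
$$\langle Jx-Jy,x-y\rangle\ge c\|x-y\|^2,\qquad x,y\in X.\tag{1.2}$$

For example, (1.2) holds in $L^p$, $1<p\le2$, with $c=p-1$.

In a Hilbert space, forward-backward splitting converges for $t<2/L$; see [1]. Malitsky and Tam [2] added a reflected term,
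$$x_{n+1}=\operatorname{prox}_{tf}\big(x_n-t\nabla g(x_n)-t(\nabla g(x_n)-\nabla g(x_{n-1}))\big).$$
Their stepsize bound for monotone inclusions is sharp [3]. Guan and Song [4] made the reflection implicit and passed to Banach spaces. With constant parameters their method reads
$$Jx_n-t\nabla g(x_n)-\lambda\big(\nabla g(x_{n+1})-\nabla g(x_n)\big)\in Jx_{n+1}+t\,\partial f(x_{n+1}).\tag{1.3}$$
Under additional hypotheses, they obtain rates when $t\le 2c/L-2\lambda$ or $|t-\lambda|<c/L$.

Iteration (1.3) is also the Bregman proximal gradient method with kernel $\frac12\|\cdot\|^2+\lambda g$, for which relative smoothness gives the range $t\le\lambda+c/L$. Bauschke, Bolte and Teboulle [5] enlarge this range by a factor that depends on the symmetry coefficient of the kernel. Bùi and Combettes [6] give a general convergence criterion in Banach spaces, based on a one-step Fejér inequality.

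These results leave a question: *for a given weight $\lambda$, what is the largest stepsize that $c$ and $L$ guarantee?* The weight measures how much of $g$ enters the implicit subproblem, so the question is what this extra work buys.

We show that the admissible excess $t-\lambda$ has exact order $\sqrt{c\lambda/L}$ as $\lambda\to\infty$, for each $c<1$. We find the best constant under the following condition, which describes the usual data terms of inverse problems and regression.

**(H)** $g=\psi\circ A$, where $A$ is a bounded linear map from $X$ to a Hilbert space, $\psi$ is convex and differentiable, and $\|A\|^2\operatorname{Lip}(\nabla\psi)\le L$.

The best constant is
$$K=e^{2G/\pi}=1.7916\ldots,\qquad G=\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2};$$
see Propositions 3.3 and 3.7. Under (H) we also find the exact threshold for small $\lambda$. We do not determine it for intermediate $\lambda$. Without (H), we locate the best constant only in $[\sqrt2,K]$.

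The convergence proof tests (1.3) against a damped backward difference of order $1/2$. Testing against a filtered trajectory is the multiplier method of Zames and Falb [7], used for time discretizations in [8] and for optimization in [9]. The factorization we need is classical in random walk theory [10], and a continuous relative of it occurs for the Cauchy process [11]. Our counterexamples combine symmetric cycles, as in [12], with the interpolation theorem of [13]. That nearly nonsmooth kernels produce worst cases for Bregman methods was observed in [14].

## 2. Mathematical toolbox

Put $D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$, and let $D$ be the same expression for $\frac12\|\cdot\|^2$. Thus $2D(y,x)$ is the functional $W(x,y)$ of [4]. We use the three-point identity and the integrated form of (1.2):
$$\langle Jx-Jx',x-y\rangle=D(x,x')+D(y,x)-D(y,x'),\qquad D(y,x)\ge\frac c2\|x-y\|^2.\tag{2.1}$$
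Hilbert norms are denoted by $|\cdot|$.

**Lemma 2.1.** [15, Section 3.5] *A convex function $g$ with $L$-Lipschitz gradient on a Banach space satisfies*
$$\frac1{2L}\|\nabla g(x)-\nabla g(y)\|^2\le D_g(y,x)\le\frac L2\|x-y\|^2 .$$

**Lemma 2.2.** [13] *Suppose that finitely many vectors $z_n,p_n$ of a Euclidean space satisfy $\langle p_n,z_n-z_m\rangle\ge\frac1{2L}|p_n-p_m|^2$ for all $n,m$. Then there is a convex $\psi$ with $L$-Lipschitz gradient such that $\psi(z_n)=0$ and $\nabla\psi(z_n)=p_n$.*

In the rest of this section, $\zeta$ ranges over the unit circle, $\int$ without limits is the normalized integral over the circle, and $\rho=|1-\zeta|$. For $\zeta=e^{i\phi}$, $0\le\phi\le2\pi$, we have $2+\rho=4\cos^2\frac{\pi-\phi}4$. The classical integral $\int_0^{\pi/4}\log(2\cos v)\,dv=G/2$ therefore gives
$$\exp\int\log(2+\rho)=K^2.\tag{2.2}$$

**Lemma 2.3.** *Let $F=\sum_{j\in\mathbb Z}F_j\zeta^j>0$ have summable coefficients, with $F_j=F_{-j}\le0$ for $j\neq0$. Put $M=\exp\int\log F$. Then*
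$$F=M|\Omega|^2,\qquad \Omega=\exp\Big(-\sum_{j\ge1}h_j\zeta^j\Big),$$
*where the $h_j$ are nonnegative and summable. If also $F_1\le F_2\le\cdots$, then*
$$\Omega=1-\sum_{j\ge1}o_j\zeta^j,\qquad o_1\ge o_2\ge\cdots\ge0,\qquad \sum_{j\ge1} o_j<1 .$$

*Proof.* Write $F=F_0(1-p)$. The coefficients of $p$ are nonnegative and have sum $p(1)<1$. Hence $-\log(1-p)=\sum_{k\ge1}p^k/k$ has nonnegative summable coefficients $h_j=h_{-j}$. This gives the factorization.

Next, $1/\overline\Omega=\sum_{i\ge0}e_i\zeta^{-i}$ with summable $e_i\ge0$. From $\Omega=F/(M\overline\Omega)$ we get $o_j=-M^{-1}\sum_{i\ge0}e_iF_{j+i}$, which is nonnegative and nonincreasing in $j\geq1$. Finally, $1-\sum o_j=\Omega(1)>0$. □

For $0<r<1$ define
$$T(\zeta)=(1-r\zeta)^{-1/2}=\sum_{j\ge0}T_j\zeta^j,\qquad q_j=T_{j-1}-T_j\quad(j\ge1).$$
Since $T_j=\frac1\pi\int_0^1(rv)^j(v(1-v))^{-1/2}\,dv$, the $q_j$ are positive and decreasing. Moreover, $T_j\le r^j$, $\sum q_j=1$ and $\sum jq_j<\infty$. Put
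$$\alpha=\operatorname{Re}T>0,\qquad \beta=\operatorname{Re}\big((1-\zeta)T\big)=\sum_{j\ge1}q_j(1-\operatorname{Re}\zeta^j)\ge\frac{q_1}2\rho^2,\tag{2.3}$$
$$K_r=\exp\Big(\frac12\int\log\big(1+r+|1-r\zeta|\big)\Big).$$
By (2.2), $K_r\to K$ as $r\to1$. For a finitely supported sequence $(u_n)$ in a real Hilbert space, let $\hat u=\sum u_n\zeta^n$, with values in the complexification.

**Lemma 2.4.** *Let $(u_n)$ and $(d_n)$ be finitely supported sequences in a real Hilbert space, and let $a\ge0$. Assume that*
$$\sum_n\langle u_n,d_n+d_{n-1}+\dots+d_{n-j+1}\rangle\ge-ja\qquad(j\ge1).$$
*Then*
$$\sum_n\langle u_n,d_{n+1}\rangle\ge-a-\frac2{K_r}\Big(\int\alpha|\hat d|^2\Big)^{1/2}\Big(\int\beta|\hat u|^2\Big)^{1/2}.$$

*Proof.* Let $R=|1-r\zeta|$, so that $R^2=(1-r)^2+r\rho^2$. Expanding the product gives
$$4\alpha\beta=2\operatorname{Re}\frac{1-\zeta}{1-r\zeta}+\frac{\rho^2}{R}=(1+r)\frac{\rho^2}{R^2}+\frac2\pi\int_0^\infty\frac{\rho^2}{R^2+v^2}\,dv .$$
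For $b>0$, the function $\rho^2/(b+r\rho^2)$ is a constant minus a positive multiple of a Poisson kernel $\sum_j\tau^{|j|}\zeta^j$, $0<\tau<1$. So both parts of Lemma 2.3 apply to the smooth function $F=4\alpha\beta+\varepsilon$, for any $\varepsilon>0$. Since $4\alpha\beta=\rho^2R^{-2}(1+r+R)$ and $\int\log\rho=\int\log R=0$, we have $M\ge K_r^2$.

Now write
$$\sum_n\langle u_n,d_{n+1}\rangle=\sum_n\Big\langle u_n,d_{n+1}-\sum_{j\ge1}o_jd_{n+1-j}\Big\rangle+\sum_{j\ge1}o_j\sum_n\langle u_n,d_{n+1-j}\rangle .$$
By summation by parts and the hypothesis, the last term is at least $-a\sum_j j(o_j-o_{j+1})\ge-a$. By Parseval's identity, the first term on the right is at least
$$-\int|\Omega||\hat u||\hat d|\ge-K_r^{-1}\int\sqrt{4\alpha\beta+\varepsilon}\,|\hat u||\hat d| .$$
Let $\varepsilon\to0$ and apply the Cauchy–Schwarz inequality. □

The next lemma supplies the extremal sequences.

**Lemma 2.5.** *Let $K'>K$. There are polynomials $a,b$ with nonnegative coefficients and $a(0)=b(0)=1$ such that the numbers*
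$$\Lambda_m=\int|a|^2(1-\operatorname{Re}\zeta^m),\qquad\Gamma_m=\int|b|^2(1-\operatorname{Re}\zeta^m)$$
*satisfy*
$$m\Gamma_1+\Gamma_m+\sum_{j=1}^m\Lambda_j\le mK'\qquad\text{for all }m\ge1.\tag{2.4}$$

*Proof.* Put $\omega=(\rho(2+\rho))^{-1/2}$. Writing $1-\zeta=\rho e^{i\varphi}$, with $|\varphi|<\pi/2$ and $\rho=2\cos\varphi$, we find
$$\omega\Big(1+\frac{1-\bar\zeta}{\rho}\Big)=(1-\zeta)^{-1/2}.$$
The right side belongs to the Hardy space $H^1$ and equals $1$ at the origin. Hence
$$\int\omega\Big(1+\frac\rho2\Big)=1,\qquad\int\omega\Big(\zeta^j+\frac{\zeta^j-\zeta^{j-1}}\rho\Big)=0\quad(j\ge1).$$
Define $\Lambda^0_m,\Gamma^0_m$ with $\omega$ and $\omega/\rho$ in place of $|a|^2$ and $|b|^2$. These identities say that
$$\Gamma^0_j-\Gamma^0_{j-1}+\Lambda^0_j=\int\omega=1-\Gamma^0_1 .$$
Summation gives $m\Gamma_1^0+\Gamma_m^0+\sum_{j\le m}\Lambda_j^0=m$. It thus suffices to arrange $|a|^2\le K'\omega$ and $|b|^2\le K'\omega/\rho$.

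The Fourier coefficients of $\rho$ are $-4/(\pi(4j^2-1))$, so Lemma 2.3 gives $2+\rho=K^2|\Omega|^2$. The functions
$$a_r=(1-r\zeta)^{-1/4}\Omega^{-1/2},\qquad b_r=(1-r\zeta)^{-3/4}\Omega^{-1/2}$$
have nonnegative summable Taylor coefficients, constant term $1$, and no zeros on the circle. Since $|1-r\zeta|\ge\sqrt r\rho$,
$$|a_r|^2\le r^{-1/4}K\omega,\qquad|b_r|^2\le r^{-3/4}K\omega/\rho .$$
Choose $r$ with $r^{-3/4}K<K'$ and take sufficiently long Taylor polynomials. □

## 3. Main results

**Algorithm 3.1.** [4] *Fix $t>0$, $\lambda\ge0$ and $x_0\in X$. For $n\ge1$, determine $x_n$ by*
$$Jx_n-Jx_{n-1}+\lambda\nabla g(x_n)+(t-\lambda)\nabla g(x_{n-1})+tw_n=0,\qquad w_n\in\partial f(x_n).\tag{3.1}$$

We fix $\bar x\in\mathrm{Sol}(P)$ and write
$$\mu_n=\Phi(x_n)-\Phi^*,\qquad s=t-\lambda,\qquad\ell=\frac{\lambda L}c,\qquad\sigma=\frac{sL}c .$$

**Remark 3.1.** Relation (3.1) is the optimality condition for a proper, lower semicontinuous, strongly convex function. So $x_n$ exists and is unique. After discarding one step, we may and do assume $x_0\in\operatorname{dom}f$.

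**Remark 3.2.** Suppose that $t'-\lambda'\ge t-\lambda>0$ and $0\le\lambda'\le\lambda$. Put
$$a=\frac{t-\lambda}{t'-\lambda'},\qquad \tilde g=ag,\qquad t'\tilde f=tf+(\lambda-a\lambda')g .$$
Algorithm 3.1 generates the same sequence for $(\tilde f,\tilde g,t',\lambda')$ as for $(f,g,t,\lambda)$, and $t'(\tilde f+\tilde g)=t\Phi$. The standing assumptions and (H) are preserved. Thus failure of convergence at $(t,\lambda)$ implies failure at $(t',\lambda')$.

**Proposition 3.1.** *Let $\{x_n\}$ be generated by Algorithm 3.1.*

(i) *If $\sum\|x_n-x_{n-1}\|^2<\infty$, then $\{x_n\}$ is bounded, $\sum\mu_n<\infty$, and every weak accumulation point lies in $\mathrm{Sol}(P)$.*

(ii) *If there is $C$ such that*
$$\sum_{n>m}\|x_n-x_{n-1}\|^2\le C\mu_m\qquad(m\ge0),\tag{3.2}$$
*then also $\mu_n=o(1/n)$.*

*Proof.* Pair (3.1) with $x_n-y$. The subgradient inequality and (2.1) give
$$\begin{aligned}t(\Phi(x_n)-\Phi(y))\le{}&D(y,x_{n-1})-D(y,x_n)-D(x_n,x_{n-1})\\&-\lambda D_g(y,x_n)-sD_g(y,x_{n-1})+sD_g(x_n,x_{n-1}).\end{aligned}\tag{3.3}$$

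(i). Take $y=\bar x$ and put $V_n=D(\bar x,x_n)+\lambda D_g(\bar x,x_n)$. Since $-\lambda\le s\le t$,
$$t\mu_n+V_n\le V_{n-1}+\tfrac{tL}2\|x_n-x_{n-1}\|^2 .$$
So $\{V_n\}$ and $\{x_n\}$ are bounded, and $\sum\mu_n<\infty$. The last claim follows from weak lower semicontinuity.

(ii). Taking $y=x_{n-1}$ gives $\mu_n\le\mu_{n-1}+\frac L2\|x_n-x_{n-1}\|^2$. Hence $\mu_n\le(1+LC/2)\mu_m$ for $m\le n$, and
$$\frac n2\,\mu_n\le\Big(1+\frac{LC}2\Big)\sum_{n/2<m\le n}\mu_m\to0 .\qquad\square$$

One step of the algorithm already yields the order $\sqrt\lambda$.

**Proposition 3.2.** *If $L(t-\lambda)_+^2<2ct$, then (3.2) holds. Hence $\{x_n\}$ is bounded and $\Phi(x_n)-\Phi^*=o(1/n)$. In particular, this is so when $t\le\lambda+\sqrt{2c\lambda/L}$.*

*Proof.* Let $d=x_n-x_{n-1}$ and $p=\nabla g(x_n)-\nabla g(x_{n-1})$. By (3.3) with $y=x_{n-1}$ and Lemma 2.1,
$$\begin{aligned}t(\mu_n-\mu_{n-1})&\le-c\|d\|^2+s\langle p,d\rangle-tD_g(x_{n-1},x_n)\\&\le-c\|d\|^2+s_+\|p\|\|d\|-\frac t{2L}\|p\|^2\le-\Big(c-\frac{Ls_+^2}{2t}\Big)\|d\|^2 .\end{aligned}$$
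Sum over $n>m$. □

For the next two propositions we assume (H) and normalize it. After rescaling, $\|A\|\le1$ and $\nabla\psi$ is $L$-Lipschitz. Moving the linear part of $g$ at $\bar x$ into $f$ and subtracting constants changes neither $x_n$ nor $\mu_n$. We may therefore assume $f\ge f(\bar x)=0$ and $\psi\ge\psi(A\bar x)=0$. Put
$$z_n=A(x_n-\bar x),\quad d_n=z_n-z_{n-1},\quad u_n=\frac{\nabla\psi(Ax_n)}L,\quad\xi_n=\frac{g(x_n)}L-\frac{|u_n|^2}2 .$$
Lemma 2.1, applied to $\psi$, gives
$$\xi_n\ge0,\qquad\langle u_n,z_n\rangle\ge|u_n|^2,\qquad\langle u_n,z_n-z_m\rangle\ge\xi_n-\xi_m+\langle u_n,u_n-u_m\rangle.\tag{3.4}$$
Relation (3.1) becomes
$$c^{-1}(Jx_n-Jx_{n-1})+A^*(\ell u_n+\sigma u_{n-1})+c^{-1}tw_n=0.\tag{3.5}$$

**Proposition 3.3.** *Assume (H) and*
$$0<t<\lambda+e^{2G/\pi}\sqrt{c\lambda/L}.$$
*Then (3.2) holds with $C$ depending only on $c,L,t,\lambda$. Hence $\{x_n\}$ is bounded, its weak accumulation points lie in $\mathrm{Sol}(P)$, and $\Phi(x_n)-\Phi^*=o(1/n)$.*

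*Proof.* By Proposition 3.2 we may assume $0<\sigma<K\sqrt\ell$. Choose $r<1$ with
$$\vartheta:=\frac{\sigma}{K_r\sqrt\ell}<1 .$$
The algorithm can be restarted at any iterate, so it suffices to prove (3.2) for $m=0$. All constants $C$ below depend only on $c,L,t,\lambda$.

Set $x_n=x_0$ for $n<0$, fix $N\geq1$, and define
$$y_n=\sum_{j\ge1}q_j(x_n-x_{n-j}),\qquad\text{so that}\qquad Ay_n=\sum_{i\ge0}T_id_{n-i}.$$
Let $\hat u=\sum_{n=0}^Nu_n\zeta^n$, $\hat d=\sum_{n=1}^Nd_n\zeta^n$, $E_u=\int\beta|\hat u|^2$ and $E_d=\int\alpha|\hat d|^2$. A nonnegative sequence with $a_n=a_0$ for $n<0$ satisfies
$$\sum_{n=1}^N(a_n-a_{n-j})\ge-ja_0.\tag{3.6}$$
We pair (3.5) with $y_n$, sum over $1\le n\le N$, and estimate the four resulting terms.

*The subgradient term.* Convexity and (3.6) give
$$\sum_{n=1}^N\langle w_n,y_n\rangle\ge-f(x_0)\sum_jjq_j\ge-C\mu_0 .$$

*The duality term.* Let $S=c^{-1}\sum_{n=1}^N\langle Jx_n-Jx_{n-1},y_n\rangle$. By (2.1),
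$$cS=\sum_{n=1}^ND(x_n,x_{n-1})+\sum_{n=1}^{N-1}\sum_{j\ge1}(q_j-q_{j+1})D(x_{n-j},x_n)+\sum_{j\ge1}q_jD(x_{N-j},x_N).$$
All coefficients are nonnegative, and $D(x_i,x_j)\ge\frac c2|z_i-z_j|^2$. Applying the same identity to $(z_n)$ in the Hilbert space, we obtain
$$S\ge\sum_{n=1}^N\langle d_n,Ay_n\rangle=E_d,\qquad\text{and also}\qquad S\ge\frac12\sum_{n=1}^N\|x_n-x_{n-1}\|^2.\tag{3.7}$$

*The implicit gradient term.* By (3.4) and (3.6),
$$\sum_{n=1}^N\langle u_n,Ay_n\rangle\ge\sum_{n=0}^N\sum_{j\ge1}q_j\langle u_n,u_n-u_{n-j}\rangle-C\mu_0=E_u-\sum_{n=0}^NT_n\langle u_n,u_0\rangle-C\mu_0 .$$
By (2.3), $E_u\ge\frac{q_1}2\big(|u_0|^2+\sum_{n=1}^N|u_n-u_{n-1}|^2\big)$. Hence $|u_n|^2\le2(n+1)E_u/q_1$ for $0\le n\le N$. Since $T_n\le r^n$ and $|u_0|^2\le2\mu_0/L$,
$$\sum_{n=1}^N\langle u_n,Ay_n\rangle\ge E_u-C\sqrt{\mu_0E_u}-C\mu_0 .$$

*The explicit gradient term.* Convexity and (3.6) give
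$$\sum_{n=0}^{N'}\langle u_n,z_n-z_{n-j}\rangle\ge-j\mu_0/L\qquad(N'\ge0,\ j\ge1).\tag{3.8}$$
We have $Ay_{n+1}=d_{n+1}+\sum_{j\ge1}q_{j+1}(z_n-z_{n-j})$. Use (3.8) with $N'=N-1$, and then Lemma 2.4, whose hypothesis is (3.8) with $N'=N$. This gives
$$\sum_{n=1}^N\langle u_{n-1},Ay_n\rangle\ge\sum_{n=0}^{N-1}\langle u_n,d_{n+1}\rangle-C\mu_0\ge-\frac2{K_r}\sqrt{E_dE_u}-C\mu_0 .$$

By (3.7), $2\sigma K_r^{-1}\sqrt{E_dE_u}\le\vartheta(S+\ell E_u)$. The four estimates therefore yield
$$(1-\vartheta)(S+\ell E_u)\le C\sqrt{\mu_0E_u}+C\mu_0 .$$
Young's inequality gives $S\le C\mu_0$. Apply (3.7) and let $N\to\infty$. □

For small $\lambda$, a test vector with short memory is enough.

**Proposition 3.4.** *Assume (H), $\lambda L/c<(\sqrt5-1)/2$ and $0<t<2\lambda+2c/L$. Then the conclusions of Proposition 3.1(i) hold.*

*Proof.* By Proposition 3.2 and Remark 3.2, we may assume $t=2\lambda+2c_0/L$ with $c_0<c$ as close to $c$ as we wish. In this proof, define $\ell$ and $\sigma$ and write (3.5) with $c_0$ in place of $c$. Then $\sigma=\ell+2$, and we may assume $\ell^2+\ell\le1$. Put
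$$p=\frac{\ell+1}{\ell+2},\qquad y_n=(1-p)(x_n-\bar x)+p(x_n-x_{n-1}).$$
Then $\langle w_n,y_n\rangle\ge f(x_n)-pf(x_{n-1})$, and
$$\langle Jx_n-Jx_{n-1},y_n\rangle\ge(1-p)\big(D(\bar x,x_n)-D(\bar x,x_{n-1})\big)+\frac{(1+p)c}2\|x_n-x_{n-1}\|^2 .$$
Since $Ay_n=(1-p)z_n+pd_n=(1-p)z_{n-1}+d_n$, (3.4) gives
$$\begin{aligned}\langle\ell u_n+\sigma u_{n-1},Ay_n\rangle\ge{}&\xi_n-\xi_{n-1}+\langle u_n,u_n-u_{n-1}\rangle+\ell(1-p)|u_n|^2+|u_{n-1}|^2\\&+\langle\sigma u_{n-1}-(1-\ell p)u_n,d_n\rangle .\end{aligned}$$
Add $\frac{1+p}2|d_n|^2$ to the right side and minimize over $d_n$. The minimum is
$$\xi_n-\xi_{n-1}+\Big(\ell+\frac12\Big)\big(|u_n|^2-|u_{n-1}|^2\big)+\frac{(1+\ell)(1-\ell-\ell^2)}{2(2\ell+3)}|u_n+u_{n-1}|^2,$$
and its partial sums are bounded below. Pairing (3.5) with $y_n$ and summing, we conclude that
$$\frac{1+p}2\Big(\frac c{c_0}-1\Big)\sum_n\|x_n-x_{n-1}\|^2<\infty .\qquad\square$$

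We turn to optimality. Call a pair $(\ell,\sigma)$ *cyclic* if there are a Euclidean space $E$, an integer $N\ge2$, an orthogonal map $Q$ with $Q^N=I$, and orbits $z_n=Q^nz_0$, $u_n=Q^nu_0$, $v_n=Q^nv_0$ such that, for $m\not\equiv0\pmod N$,
$$\langle u_0,z_0-z_m\rangle>\tfrac12|u_0-u_m|^2,\tag{3.9}$$
$$\langle v_0,z_0-z_m\rangle>\tfrac12|z_0-z_m|^2,\tag{3.10}$$
$$\langle v_{-1}-v_0-\sigma u_{-1}-\ell u_0,\ z_0-z_m\rangle>0.\tag{3.11}$$
These inequalities will produce $g$, the norm and $f$, respectively.

**Proposition 3.5.** (i) *The pair $(\ell,\sigma)$ is cyclic if $\sigma>\ell+2$.*

(ii) *For each $\kappa>K$ there is $\ell_0(\kappa)$ such that $(\ell,\kappa\sqrt\ell)$ is cyclic for all $\ell\ge\ell_0(\kappa)$.*

*Proof.* (i). Take $E=\mathbb R$, $z_n=(-1)^n$, $u_n=(1-\varepsilon)z_n$ and $v_n=(1+\varepsilon)z_n$, with $\varepsilon>0$ small.

(ii). Write $\kappa=K'+7\eta$ with $K'>K$ and $\eta>0$, and put $\sigma=\kappa\sqrt\ell$. Let $a=\sum a_i\zeta^i$ and $b=\sum b_i\zeta^i$ be given by Lemma 2.5, with degrees at most $k$. The integer $N>4k+4$ will be chosen last.

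Let $E$ have the orthonormal basis $\{e_n,e_n':n\in\mathbb Z/N\mathbb Z\}$, and let $Q$ shift the indices. Define
$$z_n=\sum_ib_ie_{n-i}+\sqrt\eta\,e'_n,\qquad U_n=-\sum_ia_ie_{n+1+i},$$
$$V_n=\frac1{\sqrt\eta}\sum_{m\bmod N}\langle U_n,U_m\rangle e'_m+\sqrt\eta\,e_n',\qquad u_n=\frac{U_n}{\sqrt\ell}+\frac{V_n}\ell .$$
The number $|V_0|$ does not depend on $N$.

For $0\le m<N$, the number $\gamma_m=-\langle U_0,z_m\rangle$ is the coefficient of $\zeta^m$ in $\zeta ab$. Hence $\gamma_m\ge0$, $\gamma_1=1$, and the sum over a period is $a(1)b(1)$. Also $\gamma_{-j}=0$ for $0\le j\le N/2$.

Let $[m]$ be the distance from $m$ to $N\mathbb Z$, and put $P_m=\langle u_0,z_0-z_m\rangle$. For $m\not\equiv0$,
$$\tfrac12|z_0-z_m|^2=\Gamma_{[m]}+\eta,\qquad P_m=\frac{\gamma_m}{\sqrt\ell}+\frac{\Lambda_{[m]}+\eta}\ell,\qquad\tfrac12|u_0-u_m|^2\le\frac{\Lambda_{[m]}}\ell+\frac{2|V_0|^2}{\ell^2}.$$
Take $\ell$ so large that $2|V_0|^2<\eta\ell$ and $\kappa(\max_j\Lambda_j+\eta)\le\eta\sqrt\ell$. These conditions do not involve $N$, and the first gives (3.9).

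We may prescribe the numbers $B_m=\langle v_0,z_0-z_m\rangle$ freely, subject to $B_0=0$, by taking $v_0=-\eta^{-1/2}\sum_mB_me'_m$. Put
$$B_1=\Gamma_1+2\eta,\qquad\delta=\sigma P_1-B_1\ge\kappa-\Gamma_1-2\eta,$$
$$S_m=\sum_{j=1}^m\big(\delta-\eta-\sigma P_{1-j}-\ell P_{-j}\big),\qquad B_{-m}=S_m\quad(1\le m\le N-2).$$
At $m=-j$, the left side of (3.11) is
$$B_{1-j}-B_{-j}+\delta-\sigma P_{1-j}-\ell P_{-j}.$$
This equals $\eta$ for $1\le j\le N-2$, and $S_{N-1}-\Gamma_1-\eta$ for $j=N-1$. So (3.10) and (3.11) both follow from
$$S_m>\Gamma_{[m]}+\eta\qquad(1\le m\le N-1).\tag{3.12}$$

Since $a$ and $b$ have nonnegative coefficients, $\Lambda_j$ and $\Gamma_j$ take their largest values at every $j>k$. Thus $\Lambda_{[j]}\le\Lambda_j$ and $\Gamma_{[j]}\le\Gamma_j$ for $1\le j<N$. Using (2.4), we find
$$\begin{aligned}S_m&\ge m(\kappa-5\eta-\Gamma_1)-\sum_{j=1}^m\Lambda_j-\frac{\sigma+\ell}{\sqrt\ell}\sum_{j=1}^m\gamma_{-j}\\&\ge\Gamma_{[m]}+2m\eta-\frac{\sigma+\ell}{\sqrt\ell}\sum_{j=1}^m\gamma_{-j}.\end{aligned}$$
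The last sum vanishes for $m\le N/2$ and never exceeds $a(1)b(1)$. Hence (3.12) holds once $N\eta/2>(\sigma+\ell)a(1)b(1)/\sqrt\ell$. □

**Proposition 3.6.** *Let $0<c<1$, and suppose that $(\lambda L/c,(t-\lambda)L/c)$ is cyclic. Then there are a finite-dimensional space $X$ satisfying (1.2), with norm $C^\infty$ away from the origin, a function $g$ satisfying (H), and an indicator function $f$ of a polytope, for which Algorithm 3.1 has a periodic orbit with $\Phi(x_n)-\Phi^*$ equal to a positive constant.*

*Proof.* By (3.9) and Lemma 2.2, there is a convex $\psi$ on $E$ with $\psi(z_n)=0$, $\nabla\psi(z_n)=Lu_n$ and $\operatorname{Lip}(\nabla\psi)<L$. The $z_n$ have equal lengths. So (3.10) allows us to choose $c'\in(c,1)$ such that $y_n=cv_n-c'z_n$ satisfies
$$\langle y_m,z_n\rangle<\langle y_m,z_m\rangle=\langle y_n,z_n\rangle\qquad(m\not\equiv n).\tag{3.13}$$
We build the norm on $X=\mathbb R\times E$ as a sum of two norms.

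*The first norm.* Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\varepsilon>0$ put $\chi(v)=\chi_0(\log v/\log\varepsilon)$, with $\chi(0)=1$ and $\chi(\infty)=0$. Define
$$\|(h,z)\|_0^2=h^2+|z|^2-(1-c')\chi(|z|/|h|)\,|z|^2 .$$
This function is even, $2$-homogeneous and smooth away from $0$, and $(1-\varepsilon^2)|x|^2\le\|x\|_0^2\le|x|^2$. Since $|v\chi'(v)|+|v^2\chi''(v)|=O(1/|\log\varepsilon|)$, the Hessian of $\frac12\|\cdot\|_0^2$ is
$$I-(1-c')\chi\Pi+O(1/|\log\varepsilon|),$$
where $\Pi$ is the projection onto $E$. Fix $\varepsilon$ so small that this Hessian is at least $c''I$ for some $c''>c$, and that $\operatorname{Lip}(\nabla\psi)\le(1-\varepsilon^2)L$. Then $\|\cdot\|_0$ is a norm.

*The second norm.* Choose $B$ with $\langle y_m,z_n\rangle+B>|(1,z_n)|$ for all $m,n$. For an even integer $q\ge2$ let
$$p(h,z)=\Big(|(h,z)|^q+\sum_{m\bmod N}\big(\langle y_m,z\rangle+Bh\big)^q\Big)^{1/q}.$$
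By (3.13), the term $m=n$ is strictly the largest at $(1,z_n)$. Hence $\nabla_zp(1,z_n)\to y_n$ as $q\to\infty$.

*The sum.* For large $M$ set
$$\|(h,z)\|=\|(h,z)\|_0+M^{-1}p(h/M,z),\qquad x_n=(M,z_n).$$
For a smooth norm $\nu$, the Hessian of $\nu^2/2$ is $\nu\nabla^2\nu+\nabla\nu\otimes\nabla\nu$. The added norm is convex and has gradient $O(1/M)$. Therefore the Hessian of $\frac12\|\cdot\|^2$ is at least $(c''-O(1/M))I$, while $\|x\|\le(1+O(1/M))|x|$. This proves (1.2) for large $M$.

For large $M$ we have $\chi=1$ near $x_n$, so the $E$-component of $Jx_n$ is
$$\|x_n\|\Big(\frac{c'z_n}{\|x_n\|_0}+\frac{\nabla_zp(1,z_n)}M\Big).$$
By taking first $q$ and then $M$ large, we make it as close as we wish to $c'z_n+y_n=cv_n$.

Let $g(h,z)=\psi(z)$, which satisfies (H), and let $f$ be the indicator function of $\operatorname{conv}\{x_n\}$. The $E$-component of
$$Jx_{n-1}-Jx_n-(t-\lambda)\nabla g(x_{n-1})-\lambda\nabla g(x_n)$$
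is arbitrarily close to $c(v_{n-1}-v_n-\sigma u_{n-1}-\ell u_n)$. By the finitely many strict inequalities (3.11), this functional is normal to the polytope at $x_n$. So (3.1) holds.

Finally, $\Phi(x_n)=0$ for all $n$, whereas $\Phi^*<0$ because $\langle\nabla g(x_0),x_1-x_0\rangle<0$ by (3.9). □

For a given space and given $L$, let $t^*(\lambda)$ be the supremum of the stepsizes for which $\Phi(x_n)\to\Phi^*$ for all problems (1.1) and all initial points. Define $t_H^*(\lambda)$ in the same way, using only problems that satisfy (H). By Remark 3.2 and Proposition 3.2, every smaller stepsize is also admissible.

**Proposition 3.7.** *For each $c\in(0,1)$ there is a reflexive, strictly convex and smooth space $X_c$ satisfying (1.2) in which, for every $L>0$,*
$$t_H^*(\lambda)=2\lambda+\frac{2c}L\qquad\text{if }\ 0\le\frac{\lambda L}c<\frac{\sqrt5-1}2,$$
$$t_H^*(\lambda)=\lambda+\big(e^{2G/\pi}+o(1)\big)\sqrt{\frac{c\lambda}L}\qquad\text{as }\lambda\to\infty .$$
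*Moreover, $\lambda+\sqrt{2c\lambda/L}\le t^*(\lambda)\le t_H^*(\lambda)$ for all $\lambda\ge0$.*

*Proof.* The lower bounds are Propositions 3.2–3.4.

For the upper bounds, consider the countably many cyclic pairs given by Proposition 3.5(i) with rational $\ell\ge0$ and $\sigma$, and by Proposition 3.5(ii) with rational $\kappa$ and integer $\ell$. Let $X_c$ be the $\ell^2$-sum of the corresponding spaces from Proposition 3.6. By rescaling $g$, these spaces can be chosen independently of $L$. The sum is reflexive, strictly convex and smooth. Its duality mapping acts componentwise, so (1.2) holds. Each periodic example extends to $X_c$ by composing $f$ and $g$ with a coordinate projection.

If $\sigma'>\ell'+2$, our list contains a pair with $\ell\ge\ell'$ and $0<\sigma\le\sigma'$. The same holds if $\sigma'\ge\kappa'\sqrt{\ell'}$ with $\kappa'>K$ fixed and $\ell'$ large: take a rational $\kappa\in(K,\kappa')$ and $\ell=\lceil\ell'\rceil$. In both cases Remark 3.2 gives a periodic, nonminimizing orbit at $(\ell',\sigma')$. □

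**Remark 3.3.** Optimality refers to hypothesis (1.2). Some results of [4] also assume $\langle Jx-Jy,x-y\rangle\ge c\|Jx-Jy\|^2$. Under that stronger hypothesis the admissible excess grows at least linearly: $\sum\mu_n<\infty$ whenever $0\le s<c^2t/4$.

Indeed, put $D_n=D(x_n,x_{n-1})$ and $R_n=D_g(x_n,x_{n-1})$. Now $J$ is $c^{-1}$-Lipschitz, so $D(x_{n+1},x_{n-1})\le2c^{-2}(D_n+D_{n+1})$. Summing (3.3) with $y=x_{n+1}$ and with $y=\bar x$ gives, respectively,
$$(\lambda-s)\sum_{n=1}^NR_n\le\Big(\frac4{c^2}-2\Big)\sum_{n=1}^ND_n+t\mu_N+\lambda R_1,\qquad\sum_{n=1}^N(t\mu_n+D_n)\le D(\bar x,x_0)+s\sum_{n=1}^NR_n .$$
The claim follows because $4/c^2-2\ge1$ and $s(4/c^2-2)<\lambda-s$.

## 4. Numerical comparison

Table 1 evaluates the sufficient bounds on the normalized excess $\sigma=(t-\lambda)L/c$. The entries come from the formulas above, not from runs of the algorithm.

**Table 1.** Bounds on $(t-\lambda)L/c$ below which the function values converge.

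| $\ell=\lambda L/c$ | [4, Prop. 3.6] | Prop. 3.2: $1+\sqrt{1+2\ell}$ | Prop. 3.3, under (H): $K\sqrt\ell$ | Prop. 3.4, under (H): $\ell+2$ |
|---|---|---|---|---|
| 0.5 | 1 | 2.414 | 1.267 | 2.5 |
| 10 | 1 | 5.583 | 5.666 | – |
| 100 | 1 | 15.177 | 17.916 | – |
| 10000 | 1 | 142.425 | 179.162 | – |

By Proposition 3.7, the entry $2.5$ is the exact threshold under (H) in $X_c$, and the ratio of $K\sqrt\ell$ to the exact threshold there tends to $1$ as $\ell\to\infty$.
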